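# Optimal Sample Complexity for Classification by Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many examples are needed to learn by voting among feature partitions. For $n$ features cut into $k$ sub-intervals each, error $\gamma$ and confidence $1-\delta$, Şirin and Güvenir gave the sample size $(k/\gamma)(n\ln 2+\ln(k/\delta))$, relying on a majority of the features. It is shown that if every instance lies in single-class intervals on at least $d$ features, with at most $k\ge2$ such intervals per feature, then the optimal sample size is

$$\Theta\left(\frac1\gamma\left(\frac{nk}{d}\log\frac{2n}{d}+\log\frac1\delta\right)\right).$$

This holds for all $1\le d\le n$, for any number of classes, and with unknown interval boundaries. For a majority it equals $\Theta((k+\log(1/\delta))/\gamma)$, which does not depend on the number of features. The bound is attained in nearly linear time by an algorithm called *Classification by Weighted Partitions* (CWP). The algorithm is given neither $k$ nor $d$, and it also has an error guarantee on noisy data.

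## 1 Introduction

A concept can be represented by its projections on the individual features. The *Classification by Feature Partitioning* (CFP) algorithm of Şirin and Güvenir [18] stores each projection as a list of disjoint labelled intervals, called partitions, and classifies by a vote.

The analysis in [18] cuts every feature into $k=\lceil1/\varepsilon\rceil$ sub-intervals. Its Lemma 1 states that

$$m>\frac k\gamma\left(n\ln2+\ln\frac k\delta\right) \tag{1}$$

examples form a net. Its Theorem 1 concludes that CFP learns once a majority of the features is covered by the net. The underlying assumption, stated informally, is that a feature can classify on its own.

This paper weakens the assumption and lowers the sample size. We require only that each instance be identified by some $d$ of its features. These features may vary with the instance, they may be a small minority, and the projections of the classes may overlap arbitrarily elsewhere. We find the sample complexity for every $d$, up to an absolute constant. When $d>n/2$, the bound (1) is replaced by

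$$O\left(\frac{k+\log(1/\delta)}{\gamma}\right).$$

The factor $n$ and the term $\log k$ both disappear, and the confidence term is no longer multiplied by $k$.

The result is proved for a new training rule, CWP, which keeps the representation of CFP but gives each partition its own weight. Some change is unavoidable. An example in Section 3 shows that CFP, with the generalization limits allowed in its Theorem 1, can have error $1/2$ however large the sample is.

Section 2 describes the algorithm. Section 3 gives the optimal size of a net, the learning theorem, a matching lower bound, and the memory and time requirements. Section 4 compares the results with earlier work and credits the techniques used, and Section 5 concludes. The evaluation is entirely theoretical.

## 2 The CWP Algorithm

An example is a pair $(x,y)$, where $x\in\mathbb R^n$ is an instance and $y$ is its class. A *partition* is an interval on one feature, together with a class and an integer weight. An interval on feature $f$ *contains* $x$ if it contains $x_f$.

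The partitions are built from a sequence $B$ of examples, one feature at a time. A value occurring in $B$ is *mixed* if examples of different classes carry it. Each mixed value becomes a point partition, with the class of the first example of $B$ that carries it. The other values are grouped into *runs*. A run is a maximal sequence of unmixed values of one class that are consecutive among all the values occurring in $B$. Each run becomes a partition of that class, namely the closed interval from its smallest to its largest value. We call this interval a run as well.

For instance, suppose that $B$ shows the following values and classes on some feature, in this order:

$$(1,C_1),\ (2,C_1),\ (4,C_1),\ (5,C_2),\ (6,C_2),\ (6,C_1),\ (7,C_2),\ (9,C_2).$$

The runs are $[1,4]$, of class $C_1$, and $[5,5]$ and $[7,9]$, of class $C_2$. The mixed value $6$ is a separate point partition of class $C_2$.

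To classify $x$, every partition containing $x$ adds its weight to the vote of its class. The class with the unique highest positive vote is returned. If there is none, no prediction is made, and this counts as an error.

Weights start at zero and are adjusted by the rule in Fig. 1, a variant of Littlestone's Winnow [12]. Every weight has the form $2^j-1$, and we call $j$ its *level*. A promotion raises the affected levels by one. A demotion lowers them by one, but not below zero.

```
update(x, y):
begin
    right = total weight of the class-y partitions containing x
    wrong = total weight of the other partitions containing x
    if right < n                                   {one promotion}
        foreach class-y partition P containing x:  w_P = 2 w_P + 1
    if wrong >= n                                  {one demotion}
        foreach other partition P containing x:    w_P = floor(w_P / 2)
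end
```

Figure 1: Updating the partition weights.

Training consists of several trials on the same sample $S$ of $m\ge3$ examples (Fig. 2). Put

$$h=\lfloor m/3\rfloor,\qquad R=\lceil\log_2(2/\delta)\rceil,\qquad J=\big\lceil\log_2\lceil\log_2(1+2n)\rceil\big\rceil .$$

Each trial uses fresh randomness to divide $S$ into examples for building partitions, for learning weights, and for validation. The *scale* $i$ controls how many examples are used for the partitions. Using fewer limits the fragmentation caused by noise.

```
train(S, delta):
begin
    for i = 1 to J, repeat R times                 {one trial}
        put S in uniformly random order
        build partitions from the first floor(h / 2^i) examples
        draw t uniformly from {0, ..., h-1}
        call update on examples h+1, ..., h+t
        p = number of promotions made
        e = number of errors on examples 2h+1, ..., 3h
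        score = e + p + i
    return the partitions of positive weight from a lowest-scoring trial
end
```

Figure 2: Training in the CWP.

## 3 Theoretical Evaluation of the CWP

Examples are drawn independently from a fixed, arbitrary distribution. The error of a classifier, written $\mathrm{err}$, is the probability that it fails to return the class of a new example. We first settle the covering question behind (1), and then turn to learning.

**Definition.** Given a distribution $\mu$ on $[0,1]^n$, call $x$ *uncovered* by a set $S$ if fewer than $d$ features $f$ admit an $s\in S$ with $|s_f-x_f|<\varepsilon$. The set $S$ is an $\langle\varepsilon,\gamma,d\rangle$*-net* if the uncovered points have probability at most $\gamma$.

Here $s$ may depend on $f$, as it does in the proof in [18]. The definition printed there asks for a single $s$, but under that reading no polynomial bound is possible. For the uniform distribution, one $s$ serves a set of probability at most $2^n(2\varepsilon)^d$, which is exponentially small when $d>n/2$ and $\varepsilon<1/8$.

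**Lemma 1.** *Let $0<\varepsilon,\gamma,\delta<1$, $k=\lfloor1/\varepsilon\rfloor+1$ and $r=n-d+1$. A sample of size*

$$m\ge\frac2\gamma\left(\lceil n/r\rceil\,k\ln2+\ln\frac1\delta\right)$$

*is an $\langle\varepsilon,\gamma,d\rangle$-net with probability at least $1-\delta$. Conversely, if $\gamma\le1/4$ and $\delta\le1/2$, some distribution requires*

$$m\ge\frac1{8\gamma}\max\left\{\lfloor n/r\rfloor(k-1),\ 2\ln\frac1\delta\right\}.$$

**Proof.** Cut every feature into $k$ equal sub-intervals, each shorter than $\varepsilon$. Call a sub-interval empty if it contains no sample point. An uncovered point lies in empty sub-intervals on at least $r$ features. Let $u$ be the probability of the uncovered points.

Put $g=\lceil n/r\rceil$. For a list $F$ of $g$ features, let $u_F$ be the probability of lying in an empty sub-interval on some feature of $F$. A list drawn uniformly with replacement avoids $r$ given features with probability $(1-r/n)^g<1/2$. Hence $u/2\le\mathbb E_F\,u_F$ for every sample.

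For fixed $F$, the set measured by $u_F$ contains no sample point, and it is one of at most $2^{gk}$ fixed sets $A$. Therefore

$$\mathbb E\exp(mu_F)\le\sum_A\exp(m\mu(A))\,(1-\mu(A))^m\le2^{gk}.$$

Jensen's inequality gives $\mathbb E\exp(mu/2)\le2^{gk}$. By Markov's inequality, $\Pr(u>\gamma)\le2^{gk}\exp(-m\gamma/2)\le\delta$.

For the converse, take $\lfloor n/r\rfloor$ disjoint blocks of $r$ features. For each block and each $j=1,\dots,k-1$, take the point equal to $j\varepsilon$ on the block and to $0$ elsewhere. Spread probability $2\gamma$ evenly over these $K=\lfloor n/r\rfloor(k-1)$ points, and put the rest at the origin. Each of the $K$ points is uncovered unless it is sampled, so a net includes at least $K/2$ of them. Markov's inequality then requires $4\gamma m/K\ge1/2$. A sample consisting only of the origin is not a net, so also $\delta\ge(1-2\gamma)^m\ge\exp(-4\gamma m)$. $\Box$

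For the majority $d=\lceil(n+1)/2\rceil$ used in [18], we have $\lceil n/r\rceil\le2$. Thus the size of a net does not depend on $n$.

A net alone does not make CFP learn, however. Take one feature, uniform on $[\varepsilon/2,5\varepsilon/2]$, with $\varepsilon\le1/3$. Let the class be $C_2$ on $[\varepsilon,2\varepsilon)$ and $C_1$ elsewhere. With probability $1/8$ the first two examples fall on opposite sides of the $C_2$ interval. For any generalization limit $D_f\ge2\varepsilon$, CFP joins them into one range of class $C_1$. Later $C_2$ examples only insert isolated points into this range, so the error remains at least $1/2$. The analysis below therefore treats the partitions directly.

**Definition.** A *description* $H$ is a finite set of intervals, each lying on one feature and labelled with a class, such that intervals on the same feature are disjoint. For an example $z=(x,y)$, let $a_H^+(z)$ be the number of intervals of class $y$ containing $x$. Let $a_H^-(z)$ be the number of intervals of other classes containing $x$. For a given $d\in\{1,\dots,n\}$, the *loss* of $H$ is

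$$\ell_H(z)=\max\{0,\ d-a_H^+(z)\}+a_H^-(z),$$

and $\bar\ell_H$ is its average over the sample $S$. A distribution is $(k,d)$*-separable* if some description with at most $k$ intervals per feature has loss zero almost surely.

The concept class is not formally defined in [18]. We read its requirement that each feature can classify alone as $(k,n)$-separability, and its majority version as $(k,d)$-separability with $d>n/2$.

The next lemma shows that the partitions built by CWP include a good substitute for any description. The sample is fixed, and only its order is random. Repeated examples count as distinct members of $S$.

**Lemma 2.** *Fix $S$, $d$, and a description $H$ with at most $N$ intervals. Put $S$ in random order. Let $B$ be its first $b$ examples, and let $Z$ be the example in any fixed later position. Let $H'$ consist of the partitions built from $B$ that meet an interval of $H$ with the same feature and class. Then*

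$$\mathbb E|H'|\le N+2b\,\bar\ell_H,\qquad \mathbb E\,\ell_{H'}(Z)\le\frac{4N}{b+1}+4\bar\ell_H .$$

**Proof.** Fix $I\in H$, of class $c$, and work on its feature. Call an example *foreign* if its class is not $c$. For a set $A$ of examples, let $\beta_I(A)$ count its foreign examples with value in $I$. Let $H'_I$ be the set of class-$c$ partitions that meet $I$. Write $\bar a^-$ for the average of $a_H^-$ over $S$. A uniformly random subset $A$ of $j$ examples satisfies

$$\mathbb E\sum_{I\in H}\beta_I(A)=j\,\bar a^- . \tag{2}$$

*Size.* By maximality of runs, a foreign example lies strictly between any two successive class-$c$ runs. If both runs meet $I$, that example lies in $I$. So at most $1+\beta_I(B)$ runs belong to $H'_I$. Every mixed value in $I$ carries a foreign example, and hence $|H'_I|\le1+2\beta_I(B)$. Summing over $I$ and using (2) proves the first inequality.

For the second, condition on the unordered set $U=B\cup\{Z\}$. Then $Z$ is uniform in $U$, and the other members of $U$ are in uniform order. Write $\beta=\beta_I(U)$.

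*Misses.* Say that $I$ has a *miss* if $Z$ has class $c$ and value in $I$, but this value lies in no class-$c$ partition.

Suppose first that the value of $Z$ is unmixed in $U$. It then belongs to one of the at most $1+\beta$ class-$c$ runs of $U$ that meet $I$. Mark one example at each end of each such run, in a way that depends only on $U$. If $Z$ is unmarked, the marked examples of its run are in $B$, and no foreign example has a value between or equal to theirs. They lie in one run of $B$, which contains the value of $Z$. Thus at most $2+2\beta$ choices of $Z$ produce a miss of this kind.

Next consider a value $v\in I$ carried in $U$ by $\alpha\ge1$ examples of class $c$ and $\beta_v\ge1$ foreign examples. A miss at $v$ requires that $Z$ be one of the former and that the first example of $B$ at $v$ be foreign. This has probability

$$\frac{\alpha}{b+1}\cdot\frac{\beta_v}{\alpha-1+\beta_v}\le\frac{\beta_v}{b+1}.$$

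In total, a miss has conditional probability at most $(2+3\beta)/(b+1)$.

*Intrusions.* Say that $I$ has an *intrusion* if $Z$ is foreign and its value lies in some $P\in H'_I$. At most $\beta$ such choices of $Z$ have value in $I$. Suppose the value lies to the right of $I$. Then $P$ has more than one point, so it is a run and contains no foreign example of $B$. Since $P$ reaches from $I$ to the value of $Z$, the example $Z$ is the unique nearest foreign member of $U$ to the right of $I$. The left side is symmetric. Thus an intrusion has conditional probability at most $(2+\beta)/(b+1)$.

On each feature, at most one interval of $H$ and at most one partition contain the value of $Z$. Consequently

$$\ell_{H'}(Z)\le\max\{0,\ d-a_H^+(Z)\}+\#\text{misses}+\#\text{intrusions}.$$

By (2), the right side has expectation at most $(\bar\ell_H-\bar a^-)+4N/(b+1)+4\bar a^-$. The claim follows because $\bar a^-\le\bar\ell_H$. $\Box$

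From now on, write

$$L=\lceil\log_2(1+2n/d)\rceil,\qquad\text{so that}\qquad 2\le L\le3\log_2(2n/d).$$

There may be many useless partitions, but their number does not enter the next bound.

**Lemma 3.** *Fix the partitions, any subset $H'$ of them, and $d$. Starting from zero weights, apply the update of Fig. 1 to any examples $z_1,\dots,z_T$. The number $p$ of promotions satisfies*

$$p\le\frac2d\left(L|H'|+\sum_{t=1}^T\ell_{H'}(z_t)\right).$$

*At most $5p$ of the examples are misclassified just before their update.*

**Proof.** A promotion affects at most $n$ partitions, of total weight less than $n$, so it adds less than $2n$ to the total weight. A demotion removes at least $n/2$. The total weight starts at zero and is never negative, so there are at most $4p$ demotions. If an example causes neither, its class has vote at least $n$, while all other classes together have less than $n$. It is then classified correctly. This proves the second claim.

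For the first, let

$$\Phi=\sum_{P\in H'}\min\{L,\ \text{level of }P\}.$$

This quantity starts at zero and never exceeds $L|H'|$. A partition of level at least $L$ has weight at least $2n/d$. Hence fewer than $d/2$ of the partitions affected by a promotion have such a level. A promotion on $z_t$ therefore raises $\Phi$ by at least

$$a_{H'}^+(z_t)-\frac d2\ \ge\ \frac d2-\max\{0,\ d-a_{H'}^+(z_t)\}.$$

A demotion on $z_t$ lowers $\Phi$ by at most $a_{H'}^-(z_t)$. Summing these changes gives $pd/2-\sum_t\ell_{H'}(z_t)\le L|H'|$. $\Box$

**Theorem 1.** *Let $m\ge3$ and $0<\delta<1$. For every distribution, with probability at least $1-\delta$ over the sample and the random choices of the algorithm, the output of CWP satisfies*

$$\mathrm{err}\ \le\ 288\,\frac{\bar\ell_H}{d}+\frac{434\,NL/d+4R}{h} \tag{3}$$

*simultaneously for all $d\in\{1,\dots,n\}$, all integers $N\ge d$, and all descriptions $H$ with at most $N$ intervals.*

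*In particular, for a $(k,d)$-separable distribution and $0<\gamma<1$, the error is at most $\gamma$ with probability at least $1-\delta$ as soon as*

$$m\ \ge\ 3\left\lceil\frac{434\,nkL/d+4R}{\gamma}\right\rceil=O\left(\frac1\gamma\left(\frac{nk}d\log\frac{2n}d+\log\frac1\delta\right)\right).$$

*If $d>n/2$, then $nkL/d<6k$, and $O((k+\log(1/\delta))/\gamma)$ examples suffice.*

**Proof.** We show that some trial has a low score, and then that a low score implies a low error.

*Some trial has a low score.* Fix $S$, and choose $d,N,H$ minimizing the right side of (3). The minimum exists because $\bar\ell_H$ takes finitely many values and the bound increases with $N$. Put $V=NL/d$ and $\eta=\bar\ell_H/d$. Consider a trial at scale $i=\lceil\log_2L\rceil$. We have $1\le i\le J$ and $i\le L\le V$. Since $L\le2^i<2L$, the number $b=\lfloor h/2^i\rfloor$ satisfies

$$Lb\le h,\qquad \frac h{b+1}<2L .$$

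Imagine continuing the updates through all of positions $h+1,\dots,2h$, and let $p^*$ be the number of promotions in this complete pass. Lemmas 2 and 3 give

$$\mathbb E\,p^*\le\frac2d\left(L(N+2b\bar\ell_H)+h\Big(\frac{4N}{b+1}+4\bar\ell_H\Big)\right)\le18V+12h\eta .$$

The classifier obtained after $t$ updates depends only on the first $h+t$ positions. By symmetry of the random order, it has the same probability $\pi_t$ of erring at each later position. The trial chooses $t$ uniformly and validates on $h$ later positions, so

$$\mathbb E\,e=\frac1h\sum_{t=0}^{h-1}h\pi_t=\sum_{t=0}^{h-1}\pi_t .$$

Reading $\pi_t$ at position $h+t+1$ shows that the last sum is the expected number of mistakes in the complete pass. By Lemma 3 it is at most $5\,\mathbb E\,p^*$. As $p\le p^*$, we get $\mathbb E(e+p)\le6(18V+12h\eta)$. By Markov's inequality and $i\le V$, with probability at least $1/2$ the trial satisfies

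$$\text{score}\le217V+144h\eta . \tag{4}$$

Given $S$, the $R$ trials at this scale are independent. Hence the lowest score satisfies (4) except with probability $2^{-R}\le\delta/2$. This is true for every $S$, and so also for a random sample.

*A low score implies a low error.* Now fix the permutation and the value of $t$ in one trial, and let $S$ be random. The validation examples are independent of the classifier. Given a classifier with error $\rho$, the count $e$ is binomial with parameters $h$ and $\rho$, so

$$\mathbb E\,2^{-e}=(1-\rho/2)^h\le2^{-h\rho/2}.$$

For a trial at scale $i$, Markov's inequality gives $\Pr(h\rho/2>e+i+2R)\le2^{-i-2R}$. The sum of these probabilities over all trials is at most $R\,2^{-2R}\le\delta/2$. Outside this event, every trial satisfies

$$\mathrm{err}\le\frac2h(\text{score}+2R).$$

Applying this to the selected trial and using (4) proves (3). For a separable distribution, take $N=nk$ and a description with $\bar\ell_H=0$ almost surely. Finally, $d>n/2$ implies $L\le3$. $\Box$

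The proof also allows a *default class* $c_0$ whose instances need not lie in any interval. Discard the partitions of class $c_0$, make no promotion on examples of class $c_0$, and predict $c_0$ when all votes are below $n$. Use descriptions without $c_0$ intervals, and omit the term $\max\{0,d-a_H^+\}$ from the loss of $c_0$ examples. Lemma 2 holds as before. So does Lemma 3, because the omitted term is used only at promotions, and an example causing no update is still classified correctly. With $d=1$, it follows that any union of $N$ axis-parallel slabs in $\mathbb R^n$ is learned from $O((N\log(2n)+\log(1/\delta))/\gamma)$ examples.

For the lower bound we use a standard result [4, 7]. There is an absolute constant $c>0$ such that, for $M\ge2$, $\gamma\le1/8$ and $\delta\le1/100$, any algorithm that learns all two-class labellings of $M$ points, under all distributions on them, needs at least $c(M+\ln(1/\delta))/\gamma$ examples.

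**Theorem 2.** *Let $k\ge2$, $1\le d\le n$, $\gamma\le1/8$ and $\delta\le1/100$. Any algorithm that achieves error at most $\gamma$ with probability at least $1-\delta$ on all two-class $(k,d)$-separable distributions on $[0,1]^n$ needs*

$$\Omega\left(\frac1\gamma\left(\frac{nk}d\log\frac{2n}d+\log\frac1\delta\right)\right)$$

*examples, whatever its running time and its representation.*

**Proof.** It suffices to find $M\ge\max\{2,\ \frac{nk}{120d}\log_2\frac{2n}d\}$ points such that each of their labellings has a description of loss zero with at most $k$ intervals per feature. If $n/d<4$, take $k$ distinct points on the diagonal and use point intervals on every feature.

Otherwise choose $q=2^s$, with $s\ge1$, such that $q^2\le n/d<4q^2$. Put $\kappa=\lfloor k/2\rfloor$, and identify the field $\mathbb F_q$ with $\{0,1\}^s$. Give each pair $(u,v)\in\mathbb F_q^2$ its own $d$ features, and set any remaining features to zero.

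For each *slope* $\sigma\in\mathbb F_q$, create $\kappa q/2$ groups of $s$ points. Each group $G$ receives two values $\xi_{G,0},\xi_{G,1}\in[0,1]$, and all these values are distinct. On the features of $(u,v)$, the $j$-th point of a group $G$ of slope $\sigma$ takes the value $\xi_{G,\tau}$, where $\tau$ is the $j$-th bit of $u\sigma+v$. These points are distinct, since $u\sigma+v$ ranges over all words.

Fix a labelling by the classes $0$ and $1$. The labels in $G$ form a word $\omega_G\in\mathbb F_q$, which determines a line

$$\Lambda_G=\{(u,v):u\sigma+v=\omega_G\}.$$

Take any feature of a pair in $\Lambda_G$. On it, the point intervals $\{\xi_{G,0}\}$ and $\{\xi_{G,1}\}$, with classes $0$ and $1$, label all of $G$ correctly and contain no other point. It remains to assign each group a pair on its line so that no pair is used more than $\kappa$ times.

Consider a family of groups with $\lambda$ distinct slopes. It has at most $\lambda\kappa q/2$ members. Each line has $q$ pairs, and lines of different slopes share exactly one pair. As $\lambda\le q$, the lines of the family cover at least

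$$q+(q-1)+\dots+(q-\lambda+1)\ge\lambda q/2$$

pairs. Hall's marriage theorem, applied to $\kappa$ copies of every pair, now gives the assignment. Each point lies in $d$ intervals of its own class and in no others, and each feature has at most $2\kappa\le k$ intervals.

The number of points is $M=s\kappa q^2/2\ge2$. The required estimate follows from $\kappa\ge k/3$, $q^2>n/(4d)$ and $\log_2(2n/d)<2s+3\le5s$. $\Box$

Some restriction on wrong votes is necessary for a bound independent of $n$. Suppose that we assumed only that the majority vote of a description is correct. Let $n$ be odd, and give each feature $k\ge3$ values. Fix one value to vote for class $0$ and one for class $1$, and leave the others free. For each feature and each free value, take a point with that value whose other $n-1$ features are split evenly between the two fixed values. The free values can then give these $n(k-2)$ points any labelling, so $\Omega(nk/\gamma)$ examples would be needed.

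**Theorem 3.** *CWP can be trained in $O(nm(\log m+RJ))$ unit-cost operations, where $RJ=O(\log(2/\delta)\log\log(n+2))$. For a $(k,d)$-separable distribution, the event of probability $1-\delta$ in Theorem 1 can be chosen so that the output also has at most $217\,nkL/d$ partitions per feature. If $d>n/2$, the output then has $O(nk)$ partitions in all and classifies in $O(n\log(2k))$ operations.*

**Proof.** Sort $S$ once on every feature, and number the classes that occur. In a trial, a constant number of sweeps through each sorted list builds the partitions and records which partition contains each example. Every update or prediction then takes $O(n)$ operations. All weights are integers below $2n$, since a weight is below $n$ whenever it is promoted. Each of the $RJ$ trials therefore takes $O(nm)$ operations.

A promotion makes at most one new weight positive on each feature. The number of retained partitions per feature is thus at most $p$, which is at most the score. By (4) and the minimizing choice made there, the selected score is at most $217\,nkL/d$. Classification requires one binary search per feature and a tally of the votes. $\Box$

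## 4 Related Work

**Feature partitions.** The closest work is [18], which has a later journal version [8]. In the majority case, Theorem 3 retains the orders of memory and classification time stated in [18], and adds logarithmic factors to the training time. Voting feature intervals [6] and feature interval learning [5] develop the same representation. The latter already builds disjoint intervals in batch mode and attaches weights to them. These methods were evaluated empirically, and we know of no optimal sample bound for them.

**Multiplicative updates.** The promotion and demotion steps, and the style of argument in Lemma 3, come from Winnow [12]. Charging additively for faulty attributes follows Littlestone [14] and Auer and Warmuth [2]. Giving no weight to an attribute until it is needed is an idea from Blum's infinite attribute model [3]. Sabato et al. [17] study the learning of sparse low-threshold votes over a fixed set of attributes, and Maass and Warmuth [15] run Winnow over all boxes of a finite grid.

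If all intervals determined by a real-valued sample are used as attributes, the usual Winnow bounds contain a logarithm of the number of intervals. This grows with $m$ and costs a factor $\log(1/\gamma)$. Lemmas 2 and 3 remove that factor: an unknown interval is replaced by a few runs, and the number of other runs is irrelevant.

**Optimal PAC learners.** Hanneke [9], and recently Rawal and Zhivotovskiy [16], attain the optimal sample size for two-class problems by combining consistent classifiers. Applied to majority votes of feature partitions, their bounds are at least linear in $n$, by the example after Theorem 2.

Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] attain the optimal size for *partial* concept classes, a setting that includes two-class separability. Their bound is expressed through the VC dimension of the class and does not evaluate it. Their learner uses one-inclusion graphs, which can be exponentially large, and it does not return feature partitions. For $k\ge2$, Theorems 1 and 2 show that this dimension is $\Theta((nk/d)\log(2n/d))$. CWP attains the resulting rate in nearly linear time, with a single vote over partitions and any number of classes. To our knowledge, both the value of the rate and its efficient attainment are new.

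**From mistakes to error.** The symmetry argument in Lemma 2 is the leave-one-out method of [10]. Stopping at a random time is from [11], and validating the hypotheses of an on-line learner is from [13]. The principle that a guarantee for every fixed sample can yield an additive $\log(1/\delta)$ term appears in [1], where predictors are aggregated. Here the same sample is reshuffled and one predictor is selected, which preserves the representation.

## 5 Conclusion

When each instance is identified by $d$ of its $n$ features, the sample complexity of feature partitioning is governed by $(nk/d)\log(2n/d)$. The number of features matters only through the ratio $n/d$, so any fixed fraction of informative features gives a bound independent of $n$. The CWP algorithm attains the optimal order without knowing $k$, $d$ or the interval boundaries.

Unlike CFP, CWP is a batch method. Its constants have not been optimized, and the improvement over (1) is one of order. On noisy data its guarantee is a constant multiple of the loss of the best description, plus the separable rate. Optimality is claimed only for separable distributions.

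## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023. arXiv:2304.09167.

[2] P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32:127–150, 1998.

[3] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386, 1992.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[5] A. Dayanık. Feature interval learning algorithms for classification. *Knowledge-Based Systems*, 23:402–417, 2010.

[6] G. Demiröz and H. A. Güvenir. Classification by voting feature intervals. In *ECML*, 1997.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

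[8] H. A. Güvenir and İ. Şirin. Classification by feature partitioning. *Machine Learning*, 23:47–67, 1996.

[9] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

[10] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[11] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50:551–573, 1995.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[13] N. Littlestone. From on-line to batch learning. In *COLT*, 1989.

[14] N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. In *COLT*, 1991.

[15] W. Maass and M. K. Warmuth. Efficient learning with virtual threshold gates. In *ICML*, 1995.

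[16] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[17] S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, and T. Zhang. Learning sparse low-threshold linear classifiers. *Journal of Machine Learning Research*, 16, 2015. arXiv:1212.3276.

[18] İ. Şirin and H. A. Güvenir. An algorithm for classification by feature partitioning. Computer Engineering and Information Science Department, Bilkent University.
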